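# Phase Transition for Random Quantified CNF-Formulas with Long Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

We locate the phase transition of random quantified Boolean formulas in the model of Chen and Interian. The formulas have any fixed number $r\ge2$ of quantifier blocks, of sizes proportional to $n$, and each clause has $k$ literals from every block, where $k$ is a large constant. If the last, existential, block has $n$ variables and the universal block before it has $\rho n$, the transition occurs at
$$2^{(r-1)k}\left(2^k\ln2-2^{k/2}\sqrt{2\rho}\,\ln 2\pm k^{O(r)}\right)n$$
clauses. For one alternation and $a\le k$ universal literals per clause, we show that the coefficient of the second term is given by the ground state energy of a mixed spin glass.

## 1. Introduction

The phase transition of random $k$-SAT is now well understood. Achlioptas and Peres (2004) placed it at $2^k\ln2-O(k)$ clauses per variable, and Ding, Sly and Sun (2022) found the exact critical ratio for large $k$. Carenini, and then OpenAI, proved in 2026 that a critical ratio exists for every $k$ (see Gamarnik, 2026).

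Much less is known for the quantified problem QSAT. Gent and Walsh (1999) and Chen and Interian (2005) proposed random models and observed a transition experimentally. Two variants of lower complexity have been solved. Creignou, Daudé and Egly (2007) treated XOR-clauses and one alternation. They proved that, with at least three existential variables per clause, universal variables do not move the threshold, and they contrasted this with QSAT. Creignou, Daudé, Egly and Rossignol (2009) solved the case of ordinary clauses with one universal and two existential literals.

For ordinary clauses with $a$ universal and $k\ge3$ existential literals, and linearly many universal variables, the published bounds we know are the elementary ones. One either erases the universal literals or fixes one universal assignment, which leaves a gap of a factor $2^a$. Amendola, Ricca and Truszczynski (2018) discuss this model and its use for generating hard instances.

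In this paper we obtain an analogue of the theorem of Achlioptas and Peres for QSAT. All our results assume that $k$ is a sufficiently large constant.

We first consider formulas $\forall X\exists Y\varphi$ with $|X|=\rho n$, $|Y|=n$ and $1\le a\le k$. Outside a narrow window, their truth depends only on the largest number of clauses that an assignment to $X$ can leave unsatisfied (Section 2). This places the transition at the ratio
$$2^a\left(2^k\ln2-P_a\sqrt{\rho\,2^k\ln2}+O(2^{k/3})\right)$$
of clauses to existential variables, where $P_a$ is given by the Parisi formula (Section 4). We then allow any fixed number of blocks of linear size, with $k$ literals from each, and prove the explicit formula in the abstract (Section 5). Its two main terms depend on the sizes of the last two blocks only.

The main difficulty is to satisfy exponentially many random $k$-CNF formulas, one for each play of the outer blocks. A direct union bound fails, because a single formula contains a small contradiction with polynomially small probability. Section 3 overcomes this difficulty.

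Several ideas come from earlier work. We replace a clause by an average of XOR-clauses that imply it, in the spirit of Feige (2002) and of the weights of Achlioptas and Peres. Castellana and Zdeborová (2011) treated a related adversarial problem heuristically as a question of large deviations. Lemma 3.4 draws on the use of many replicas by Subag (2018) and on the regular partitions of Bapst and Coja-Oghlan (2016). Lemma 3.5 is an encoding argument in the style of Moser (2009). Satisfying a small part of a formula by a matching and shortening the other clauses is a standard device (see, e.g., Ambainis, Kempe, & Sattath, 2009).

## 2. QSAT, SAT and the Number of Surviving Clauses

### 2.1 Notation

A formula has $r\ge2$ alternating blocks of variables. The last block is existential and has $n$ variables. The one before it is universal and has $m$ variables. There are $L$ independent clauses. Each takes a prescribed number of distinct variables uniformly from each block, $k$ of them from the last block, and negates each with probability $1/2$.

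A clause *survives* an assignment to some blocks if all its literals from these blocks are false. Truth values are written $\pm1$. The *overlap* $R(y,y')$ of two assignments is the average of $y_vy'_v$ over their domain.

Throughout, $q=2^k$. We write $h(u)=-u\ln u-(1-u)\ln(1-u)$ and
$$I(x)=\ln2-h\big((1+x)/2\big)\ge x^2/2 .$$
The meaning of "$k$ large" and the constants in $O(\cdot)$ depend only on $r$, on the ratios of the block sizes to $n$, and on the constant $B$ below. The expressions $o(1)$ and *whp* (with probability $1-o(1)$) refer to $n\to\infty$ with $k$ fixed.

We use the inequalities of Bernstein and McDiarmid, and the following case of an inequality of Finner (1992). If events $E_i$ are determined by independent random variables, and each variable influences at most $j$ events, then
$$\Pr\Big(\bigcap_iE_i\Big)\le\prod_i\Pr(E_i)^{1/j}.\tag{1}$$

We also need two estimates. Fix $u_0<1/2$. For large $k$, all $u\in[0,u_0]$ and $\xi=(1-u)^k$,
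$$h(u)\le\Big(1-\frac1k\Big)(1-\xi)\ln2+\frac4q,\qquad h(u)\le\frac{1-\xi}{1+\xi}\ln2+\frac2{\sqrt q}.\tag{2}$$
For $u\le k^{-2}$, they follow from $1-\xi\ge(k-1)u$ and from $h(u)\le u\ln(e/u)\le su\ln2+2^{-s}$, which holds for every $s$. For larger $u$, both right-hand sides are at least $(1-1/k)\tanh(ku/2)\ln2$. When $k^{-2}\le u\le k^{-1/2}$, this exceeds $u\sqrt k/5\ge u\ln(ek^2)\ge h(u)$. When $u\ge k^{-1/2}$, it tends uniformly to $\ln2>h(u_0)$.

### 2.2 Upper and Lower Bounds for the QSAT Property

The following theorem is proved in Section 3.

**Theorem 2.1** *Fix $r\ge2$ and $B\ge1$, and let $k$ be large. Put $t=10r+5$ and $\alpha=q\ln2-k^t$. Let $F$ be a random $k$-CNF formula with $n$ variables and $L\le q^rn$ clauses. Let $\mathcal G$ be a family, fixed in advance, of at most $2^{Bn}$ sets of clause indices, each of size at most $\alpha n$. Then whp, uniformly in $L$ and $\mathcal G$, every $G\in\mathcal G$ indexes a satisfiable subformula of $F$.*

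For a formula $\forall X\exists Y\varphi$, let $M$ be the largest number of clauses that survive an assignment to $X$.

**Corollary 2.2** *Fix $\rho>0$ and let $k$ be large. Consider formulas $\forall X\exists Y\varphi$ with $a$ universal literals per clause, where $1\le a\le k$ and $a\le m\le\rho n$. Then whp both of the following implications hold:*
$$M\le(q\ln2-k^{25})\,n\ \Rightarrow\ \text{the formula is true},$$
$$M\ge(q\ln2)\,n\ \Rightarrow\ \text{the formula is false}.$$

**Proof:** Condition on the universal literals. Averaging over assignments to $X$ gives $L\le2^aM$. In the first case, therefore, $L\le q^2n$, and Theorem 2.1 applies with $r=2$ to the sets of surviving clauses. In the second case, an optimal assignment to $X$ leaves a formula that is satisfiable with probability at most $2^n(1-1/q)^M=o(1)$. ∎

## 3. Satisfying Exponentially Many Subformulas

In this section we prove Theorem 2.1. Put $c=q^r$. We draw the variables $v_1,\dots,v_k$ in the $k$ *slots* of a clause independently, allowing repetitions. The probability that no clause has a repetition is bounded away from zero, so it suffices to work in this model.

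Each slot $p$ has a uniform sign $\sigma_p$, and its literal is false when $\sigma_py_{v_p}=1$. For a set $X$ of variables, $|C\cap X|$ counts the slots of $C$ whose variable lies in $X$. Put
$$\operatorname{exc}(X)=\sum_{C\in F}(|C\cap X|-2)_+ .$$

### 3.1 The Underlying Hypergraph

Let $x_0=4^{-r-2}$ and $\psi(x)=1-(1-1/k)(1-x^k)$.

**Lemma 3.1** *There is $\gamma>0$, and for each $\theta>0$ there is $s_\theta>0$, such that whp every set $X$ of variables, with $|X|=xn$, has the following properties.*

1. *If $x\le\gamma$, then $\operatorname{exc}(X)\le|X|$.*
2. *If $x\le s_\theta$, then at most $\theta n$ clauses meet $X$.*
3. *If $x\le q^{-1/10}$, then at most $|X|$ clauses have $|C\cap X|\ge t-1$.*
4. *If $x\le x_0$, then at most $|X|$ clauses have $|C\cap X|>k/2$.*
5. *Each $G\in\mathcal G$ has at most $\alpha\psi(x)n+(B+1)kn$ clauses inside $X$.*

**Proof:** There are at most $(e/x)^u$ sets of size $u=xn\ge1$.

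For item 1, take $\lambda=x^{-1-1/k}$. Then $\mathbb E\lambda^{(|C\cap X|-2)_+}\le1+qx$, so $\Pr(\operatorname{exc}(X)\ge u)\le(e^{qc}x^{1+1/k})^u$. The union bound $\sum_{u\le\gamma n}(e^{1+qc}x^{1/k})^u$ is $o(1)$ for small $\gamma$.

Item 2 fails with probability at most $2^{n+cn}(ks_\theta)^{\theta n}$, which is $o(1)$ for small $s_\theta$.

In items 3 and 4, a clause is counted with probability at most $p=(kx)^{t-1}$ and $p=qx^{k/2}$ respectively. The union bound for size $u$ is $(e^2cp/x^2)^u$. In both ranges this is at most $(x/2)^u$, and these terms sum to $o(1)$.

For item 5, the number $J$ of clauses of $G$ not inside $X$ is binomial with mean $\mu=|G|(1-x^k)$. Since $\mathbb Ee^{-J/k}\le e^{-(1-1/k)\mu/k}$, we have $J\ge(1-1/k)\mu-(B+1)kn$ except with probability $e^{-(B+1)n}$. There are at most $2^{(B+1)n}$ pairs $(G,X)$. ∎

Let $N$ be the number of subsets of $\{1,\dots,k\}$ of size at least $t$, so that $N\ge q-k^{t-1}$. For $b\in[0,1]^n$, put
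$$Q_C(b)=\sum_{|S|\ge t}\ \prod_{p\in S}b_{v_p},$$
where $S$ ranges over sets of slots of $C$.

**Lemma 3.2** *Assume items 3–5 of Lemma 3.1, and let $n$ be large. For all $G\in\mathcal G$ and $b\in[0,1]^n$,*
$$N^{-2}\sum_{C\in G}Q_C(b)\le\Big(1-\frac1q\Big)\sum_vI(b_v).\tag{3}$$

**Proof:** Let $A=\{v:b_v>1/2\}$. Suppose first that $|A|\le x_0n$. By item 4, the clauses with $|C\cap A|>k/2$ contribute at most $|A|/N\le4\sum b_v^2/N$.

For any other clause, $\prod_p(1+b_{v_p})\le3^{k/2}$. Let $b_C$ be the $(t-1)$-th largest value in its slots. Every $S$ with $|S|\ge t$ contains two slots of value at most $b_C$, so $Q_C(b)\le k^23^{k/2}b_C^2$.

By item 3 and $|G|\le qn$, every set $X$ has at most $q^{1.1}|X|$ clauses of $G$ with $|C\cap X|\ge t-1$. Integrating over the level sets of $b$ gives $\sum_Cb_C^2\le q^{1.1}\sum_vb_v^2$. Since $2^{1.1}\sqrt3<4$, the left side of (3) is at most $\frac14\sum b_v^2\le\frac12\sum I(b_v)$.

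Suppose now that $|A|>x_0n$. The average $u$ of $(1-b_v)/2$ is then at most $1/2-x_0/4$. Put each $v$ in a random set $X$ independently with probability $(1+b_v)/2$. Then $Q_C(b)\le q\Pr(C\subseteq X)$, and $|X|/n$ concentrates at $1-u$. By item 5, the left side of (3), divided by $n$, is at most
$$\frac q{N^2}\big(\alpha\psi(1-u)+(B+1)k\big)+o(1)\le\psi(1-u)\ln2-\frac5q .$$
Here we used $q\alpha/N^2\le\ln2-k^t/(2q)$ and $\psi\ge1/k$. By convexity and (2),
$$\frac1n\sum_vI(b_v)\ge\ln2-h(u)\ge\psi(1-u)\ln2-\frac4q .$$
Since $\sum I(b_v)\le n$, this proves (3). ∎

### 3.2 XOR-Weights and Pairs of Assignments

We will set aside a small set $U$ of variables. Let $V$ be its complement. A slot is *free* if its variable lies in $V$. For $y\in\{\pm1\}^V$ and a set $S$ of free slots, let $\chi_S(y)=\prod_{p\in S}\sigma_py_{v_p}$.

If $|C\cap U|\ge3$, put $w_C=1$. Otherwise put
$$w_C(y)=1-\operatorname*{avg}_S\chi_S(y),$$
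where the average is over sets of at least $t$ free slots. The function $1-\chi_S$ is twice the indicator of the XOR of the literals in $S$. Hence $0\le w_C\le2$. Moreover, if $|C\cap U|\le2$ and $w_C(y)>0$, then some free literal of $C$ is true. For a list of clauses, write $W=\prod_Cw_C$.

Let $\mathcal P$ be a partition of $V$, and let $y,y'\in\{\pm1\}^V$. Let $\omega_v$ be the empirical distribution of the pairs $(y_u,y'_u)$ over the class of $v$. Write $D(\omega_v)$ for its relative entropy with respect to the uniform distribution on $\{\pm1\}^2$.

Let $e_C$ be the expectation of $w_C(y)w_C(y')$ when the pairs of values in the free slots $p$ are redrawn independently from $\omega_{v_p}$. Define
$$\Phi(\mathcal P,y,y')=\sum_C\ln e_C-\sum_{v\in V}D(\omega_v).$$
Finally, given $\delta_1>0$, define the set of *balanced* assignments
$$\Omega(\mathcal P)=\Big\{y:\ \sum_{P\in\mathcal P}\Big|\sum_{v\in P}y_v\Big|\le\delta_1|V|\Big\}.$$

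**Lemma 3.3** *There are positive constants $s\le\min(\gamma,1/2)$, $\delta_1$ and $\delta_0$ for which the following holds whp. Take any sublist of any $G\in\mathcal G$, any $U$ with $|U|\le sn$, any $\mathcal P$ and any $\delta\in(0,\delta_0]$. If $y,y'\in\Omega(\mathcal P)$ and $|R(y,y')|\ge\delta$, then*
$$\Phi(\mathcal P,y,y')\le-\delta^2n/8 .$$

**Proof:** Put $\zeta=\gamma^2/(kc)$ and $\delta_0^2=\zeta^2/(2q)$. Choose $\theta$, and then $s$ and $\delta_1$, so small that
$$3\theta+3c\sqrt{\delta_1}\le\frac{\zeta^2}{16q},\qquad s+2\sqrt{\delta_1}\le s_\theta,\qquad\delta_1\le\zeta/4 .$$
Assume the conclusions of Lemma 3.1.

Let $f_v,f'_v,g_v$ be the means under $\omega_v$ of the first coordinate, the second coordinate and their product. Set them to zero on $U$. Put $\beta_v=\max(|f_v|,|f'_v|,|g_v|)$. By data processing, $D(\omega_v)\ge I(\beta_v)$. The hypotheses give
$$\sum|f_v|\le\delta_1n,\qquad\sum|f'_v|\le\delta_1n,\qquad\sum g_v^2\ge\delta^2n/2 .$$
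For a clause with $|C\cap U|\le2$,
$$\ln e_C\le e_C-1=-\operatorname*{avg}_S\mathbb E\chi_S(y)-\operatorname*{avg}_S\mathbb E\chi_S(y')+\operatorname*{avg}_{S,S'}\mathbb E[\chi_S(y)\chi_{S'}(y')].\tag{4}$$
Up to sign, the last expectation is the product of $g$ over $S\cap S'$, of $f$ over $S\setminus S'$ and of $f'$ over $S'\setminus S$.

*Case 1: $\sum\beta_v\le\zeta n$.* The right side of (4) is at most $3\operatorname{avg}_S\prod_{p\in S}\beta_{v_p}$. This can only increase if we average over sets of exactly five free slots instead.

Order the values in the slots as $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$. Among five slots, three have rank at least 3, and the product of three numbers is at most the mean of their cubes. A given free slot belongs to the random five-element set with probability at most $5/(k-2)\le1/6$. Hence
$$\ln e_C\le\frac16\sum_{j\ge3}\beta_{(j)}^3 .$$

Let $X_z=\{v:\beta_v>z\}$. We claim that $z\operatorname{exc}(X_z)\le|X_z|$ for $z\in[0,1]$. If $|X_z|\le\gamma n$, this follows from item 1. Otherwise $z\le\zeta/\gamma$ and $\operatorname{exc}(X_z)\le kcn$, so the product is at most $\gamma n$. Therefore
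$$\sum_C\ln e_C\le\frac16\int_0^13z^2\operatorname{exc}(X_z)\,dz\le\frac12\int_0^1z|X_z|\,dz=\frac14\sum_v\beta_v^2 .$$
It follows that $\Phi\le-\frac14\sum\beta_v^2\le-\delta^2n/8$.

*Case 2: $\sum\beta_v>\zeta n$.* Now $\sum|g_v|\ge\zeta n/2$, so $\sum I(|g_v|)\ge\zeta^2n/8$.

Let $X$ consist of $U$ and of all $v$ with $\max(|f_v|,|f'_v|)>\sqrt{\delta_1}$. Then $|X|\le s_\theta n$. At most $\theta n$ clauses meet $X$, and each has $\ln e_C\le3$. For any other clause, separating the terms $S=S'$ in (4) gives
$$\ln e_C\le N^{-2}Q_C(|g|)+3\sqrt{\delta_1}.$$
By Lemma 3.2,
$$\Phi\le-\frac{\zeta^2n}{8q}+(3\theta+3c\sqrt{\delta_1})n\le-\frac{\zeta^2n}{16q}\le-\frac{\delta^2n}8 .$$
∎

The next lemma shows that, for a suitable partition, $\Phi$ controls the actual weight of pairs. For $y,y'$ independent and uniform, put
$$\Sigma(\mathcal P)=\mathbb E_{y,y'}\big[W(y)W(y')e^{-\Phi(\mathcal P,y,y')}\big],$$
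where terms with $W(y)W(y')=0$ count as zero.

**Lemma 3.4** *Fix an integer $K\ge1$ and take a list of at most $cn$ random clauses. For large $n$, the following holds with probability at least $1-e^{-Bn}$. For every $U$ and every prefix of the list, there is a partition $\mathcal P$ with at most $4^K$ classes such that $\Sigma(\mathcal P)\le e^{(B+2)n/K}$.*

**Proof:** Fix $U$ and the prefix. Let $\Sigma_*$ be the minimum of $\Sigma$ over these partitions. Take independent uniform pairs $z^i=(y^i,y'^i)$ for $1\le i\le K$. Let $\mathcal P_i$ be the partition of $V$ according to the values of $z^1,\dots,z^{i-1}$. Let $\omega^i$ and $e^i_C$ be defined from $(\mathcal P_i,z^i)$. Integrating out $z^K,\dots,z^1$ in turn gives
$$\Sigma_*^K\le\mathbb E_{z^1,\dots,z^K}\Bigg[\prod_ie^{\sum_vD(\omega_v^i)}\prod_C\prod_i\frac{w_C(y^i)w_C(y'^i)}{e_C^i}\Bigg],\tag{5}$$
with the convention $0/0=0$.

Fix the $z^i$ and average over one clause $C$. Condition on its signs and on which slots are free. The $\mathcal P_i$-classes of its free variables determine $e_C^i$ and the first $i-1$ ratios. Given these classes, the values of $z^i$ in the free slots are independent with laws $\omega^i$. So the $i$-th ratio has conditional mean at most 1, and the product of the ratios has mean at most 1. As the clauses are independent, the same holds for the product over $C$.

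Given $\mathcal P_i$, the family $\omega^i$ takes at most $(n+1)^{4^{K+1}}$ values. Each has probability at most $e^{-\sum_vD(\omega^i_v)}$. Thus (5) bounds $\mathbb E\Sigma_*^K$ by a polynomial in $n$. Markov's inequality and a union bound over $U$ and the prefix finish the proof. ∎

### 3.3 Avoiding Rare Clauses

We will add clauses one at a time, and a few of them could remove most of the remaining weight. The next lemma chooses $U$ so that all such clauses have $w_C=1$, even though the set of harmful clauses depends on $U$.

**Lemma 3.5** *There is $\varepsilon>0$, depending only on $c$, $B$ and $s$, with the following property. For each $U$ and each list $C_1,\dots,C_{i-1}$, let $\Gamma(U;C_1,\dots,C_{i-1})$ be a prescribed set of clauses of probability at most $\varepsilon$. Take $\ell\le cn$ random clauses. With probability at least $1-e^{-Bn}$, there is $U$ with $|U|\le sn$ such that, for all $i\le\ell$,*
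$$C_i\in\Gamma(U;C_1,\dots,C_{i-1})\ \Rightarrow\ |C_i\cap U|\ge3.\tag{6}$$

**Proof:** Let $T_1(C)$ be the triple of variables in slots 1–3, and $T_2(C)$ the triple in slots 4–6. Split any set $\Gamma$ of probability at most $\varepsilon$ into two parts. The part $\Gamma^1$ contains the clauses of $\Gamma$ for which $\Pr(\Gamma\mid T_1)\le\sqrt\varepsilon$, and $\Gamma^2$ contains the others. By Markov's inequality and the independence of $T_1$ and $T_2$,
$$\Pr(\Gamma^j\mid T_j)\le\sqrt\varepsilon\quad\text{for every value of }T_j,\ j=1,2.\tag{7}$$

For every set $X$ of variables, define $U_i(X)$ recursively. Put $U_0(X)=X$ and $\Gamma_i(X)=\Gamma(U_{i-1}(X);C_1,\dots,C_{i-1})$, and let
$$U_i(X)=\begin{cases}U_{i-1}(X)&\text{if }C_i\notin\Gamma_i(X),\\ U_{i-1}(X\cup T_j(C_i))&\text{if }C_i\in\Gamma_i(X)^j.\end{cases}$$
By induction, $U_i(X)$ contains $X$, depends only on $X$ and the first $i$ clauses, and satisfies (6) up to time $i$. It remains to bound the size of $U_\ell(\emptyset)$.

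Unfolding the recursion gives sets $\emptyset=X_\ell\subseteq\dots\subseteq X_0=U_\ell(\emptyset)$. Call $i$ a *jump* if $C_i\in\Gamma_i(X_i)$. At a jump $X_{i-1}=X_i\cup T_j(C_i)$, and otherwise $X_{i-1}=X_i$. If $|X_0|>sn$, there are more than $sn/3$ jumps.

Record $X_0$ and the jumps. For each jump, also record $j$ and the slots of $T_j(C_i)$ whose variables are not in $X_i$. There are at most $2^n17^\ell$ records.

Fix a record and expose the clauses in order. At a recorded jump $i$, the earlier clauses and $T_j(C_i)$ determine $X_i$, and hence $\Gamma_i(X_i)$. By (7), the required event $C_i\in\Gamma_i(X_i)^j$ has conditional probability at most $\sqrt\varepsilon$. Therefore
$$\Pr(|X_0|>sn)\le2^n17^{cn}\varepsilon^{sn/6},$$
which is at most $e^{-Bn}$ for small $\varepsilon$. ∎

### 3.4 Proof of Theorem 2.1

Take $s,\delta_1,\delta_0$ from Lemma 3.3, and then $\varepsilon$ from Lemma 3.5. Choose $\delta\le\min(\delta_0,\delta_1^2/2)$ so small that
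$$\tau:=\sqrt{2\delta^5/\varepsilon}\le\delta^2/(160c).$$
Finally, choose $K$ with $(B+2)/K\le\delta^2/40$.

Consider any $U$ with $|U|\le sn$ and any list $C_1,\dots,C_i$. Let $\mathcal P_i$ minimize $\Sigma$ for this list among partitions with at most $4^K$ classes, with a fixed rule for ties. Define
$$\nu_i(y)=2^{-|V|}\prod_{j\le i}w_{C_j}(y)\,\mathbf 1[y\in\Omega(\mathcal P_j)].$$
Let $Z_i$ be the total mass of $\nu_i$, and let $\mu_i=\nu_i/Z_i$.

Let $\Gamma(U;C_1,\dots,C_i)$ be the set of clauses $C$ with $\mathbb E_{\mu_i}w_C<1-\tau$, provided that $Z_i>0$ and this set has probability at most $\varepsilon$. In all other cases let it be empty.

Since $2^{Bn}e^{-Bn}=o(1)$, whp the conclusions of Lemmas 3.1 and 3.3–3.5 hold for all $G\in\mathcal G$. Fix one such $G$, list its clauses as $C_1,\dots,C_\ell$, and take $U$ from Lemma 3.5. We prove by induction that $Z_i\ge(1-2\tau)^i$. This holds for $i=0$. Assume it for $i$, so that $Z_i\ge e^{-\delta^2n/40}$.

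*Overlaps are small.* By Lemmas 3.3 and 3.4, or by Hoeffding's inequality when $i=0$,
$$\nu_i^{\otimes2}(|R|\ge\delta)\le e^{-\delta^2n/8+\delta^2n/40}.$$
Dividing by $Z_i^2$ gives
$$\mu_i^{\otimes2}(|R|\ge\delta)\le e^{-\delta^2n/20}.\tag{8}$$

*The next clause removes little mass.* For a random clause $C$, averaging over the signs cancels all terms $\chi_S(y)\chi_{S'}(y')$ with $S\ne S'$. Averaging over the free variables then gives
$$\big|\mathbb E_C(w_C(y)-1)(w_C(y')-1)\big|\le|R(y,y')|^5 .$$
By (8), $\mathbb E_C(\mathbb E_{\mu_i}w_C-1)^2\le2\delta^5$ for large $n$. By Chebyshev's inequality, the clauses with $\mathbb E_{\mu_i}w_C<1-\tau$ have probability at most $\varepsilon$, so they form the set $\Gamma$. Since $w_C=1$ when $|C\cap U|\ge3$, property (6) implies $\mathbb E_{\mu_i}w_{C_{i+1}}\ge1-\tau$.

*The next balance condition removes little mass.* The complement of $\Omega(\mathcal P_{i+1})$ is a union of at most $2^{4^K}$ half-spaces $\{y:R(y,z)>\delta_1\}$, with $z\in\{\pm1\}^V$. Suppose one of them has $\mu_i$-measure $p>0$. By the Cauchy–Schwarz inequality, two independent samples conditioned to lie in it have mean overlap at least $\delta_1^2$. Their overlap is thus at least $\delta_1^2/2\ge\delta$ with probability at least $\delta_1^2/2$. By (8), $p$ is exponentially small.

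As $w_C\le2$, we get $Z_{i+1}\ge(1-\tau-o(1))Z_i\ge(1-2\tau)Z_i$, which completes the induction.

So $Z_\ell>0$, and some assignment to $V$ satisfies all clauses of $G$ with $|C\cap U|\le2$. By item 1 of Lemma 3.1, any $j$ of the remaining clauses contain at least $j$ variables of $U$. By Hall's theorem, each of these clauses can be satisfied by its own variable of $U$. ∎

## 4. The Case of One Alternation

By Corollary 2.2, it remains to estimate $M$. Let $H$ be the centered Gaussian field on $\{\pm1\}^m$ with covariance $m\,\xi_a(R(x,x'))$, where
$$\xi_a(R)=2^{-a}\big((1+R)^a-1\big).$$
This is a mixed $p$-spin Hamiltonian. Panchenko (2014) proved that $m^{-1}\mathbb E\ln\sum_xe^{\beta H(x)}$ converges for every $\beta>0$, with limit given by the Parisi formula. Letting $\beta\to\infty$ shows that
$$P_a=\lim_{m\to\infty}m^{-1}\mathbb E\max_xH(x)$$
exists. We have $P_a\le\sqrt{2\ln2}$ by the usual bound on Gaussian maxima, and $P_1=1/\sqrt\pi$.

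**Theorem 4.1** *For each $\rho>0$ there is a constant $C$ such that the following holds for all large $k$ and all $1\le a\le k$. Consider formulas $\forall X\exists Y\varphi$ with $m=\lfloor\rho n\rfloor$ and $L=\lfloor2^adn\rfloor$ clauses, each having $a$ universal and $k$ existential literals. Put*
$$d_a=2^k\ln2-P_a\sqrt{\rho\,2^k\ln2}.$$
*The formula is whp true if $d\le d_a-C2^{k/3}$, and whp false if $d\ge d_a+C2^{k/3}$. For $a=1$, the margin $C2^{k/3}$ can be replaced by $k^{26}$.*

**Proof:** By monotonicity, we may assume that $d$ is one of the endpoints. Then $\sqrt{\rho d}=\sqrt{\rho q\ln2}+O(1)$. By McDiarmid's inequality, $M=\mathbb EM+o(n)$ whp. In view of Corollary 2.2, it suffices to prove
$$\mathbb EM/n=d+P_a\sqrt{\rho d}+O(d^{1/3})+o(1).\tag{9}$$
Comparisons of this kind are known (Dembo, Montanari, & Sen, 2017; Panchenko, 2018). We give the argument because we need uniformity in $a$.

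Allowing repeated universal variables changes a bounded expected number of clauses. For one clause, let $\eta(x)$ be the indicator that it survives $x$, minus $2^{-a}$. This field is centered and has covariance $2^{-a}\xi_a(R)$. We replace the $L$ fields, one at a time, by Gaussian fields with the same covariance.

Put $\beta=d^{-1/3}$ and $\Lambda(f)=\beta^{-1}\ln\sum_xe^{\beta f(x)}$. This differs from $\max f$ by at most $m/\beta$. Let $f$ be the sum of the other fields, and let $\langle\cdot\rangle$ be the average with weights $e^{\beta f}$.

The expectations of the first two derivatives of $s\mapsto\Lambda(f+s\eta)$ at $0$ depend only on the mean and covariance of $\eta$. By Jensen's inequality, the third derivative on $[0,1]$ is bounded in absolute value by
$$8\beta^2\langle|\eta|^3e^{\beta s\eta}\rangle\langle e^{-\beta s\eta}\rangle .$$
Its expectation is $O(\beta^22^{-a})$ for both kinds of field. The total error is therefore $O(\beta^2dn+m/\beta)=O(d^{1/3}n)$. The sum of the Gaussian fields has the law of $\sqrt{2^{-a}L/m}\,H$, which proves (9).

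For $a=1$, each universal variable is set so as to falsify its more frequent literal. Thus $M=L/2+\frac12\sum_i|S_i|$, where $S_i$ is the number of positive occurrences of the $i$-th universal variable minus the number of negative ones. As $n\to\infty$, $S_i$ converges with its moments to the difference of two independent Poisson variables of mean $d/\rho$. The $L^1$ Berry–Esseen bound gives $\mathbb E|S_i|=2\sqrt{d/(\pi\rho)}+O(1)$. So (9) holds with error $O(1)$. ∎

## 5. The Case of Any Fixed Number of Alternations

We now take $k$ literals from every block. Put
$$d_*=2^k\ln2-2^{k/2}\sqrt{2\rho}\,\ln2 .$$

**Theorem 5.1** *Fix $r\ge2$ and $\rho_1,\dots,\rho_{r-1}>0$, put $\rho=\rho_{r-1}$, and let $k$ be large. Consider formulas with $r$ alternating blocks, of sizes $\lfloor\rho_1n\rfloor,\dots,\lfloor\rho_{r-1}n\rfloor,n$, the last one existential. Let there be $L=\lfloor2^{(r-1)k}dn\rfloor$ clauses, each having $k$ literals from every block. The formula is whp true if $d\le d_*-k^{10r+6}$, and whp false if $d\ge d_*+k^{10r+6}$.*

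When $r\ge3$, a first moment bound for one universal assignment no longer proves falsity, because the existential player has exponentially many earlier moves. We first give the universal player $q$ good assignments whose sets of surviving clauses overlap little.

**Proposition 5.2** *Fix $\rho>0$ and $B\ge1$, and let $k$ be large. Put $d=d_*+k^{12}$. Consider formulas $\forall X\exists Y\varphi$ with $m=\lfloor\rho n\rfloor$, $a=k$ and at least $\ell=\lfloor qdn\rfloor$ clauses. For large $n$, such a formula is true with probability at most $2e^{-Bn}$.*

**Proof:** We may assume that there are exactly $\ell$ clauses. Note that $\ell\le q^2n$. Put $\epsilon=k^2/\sqrt q$, define $\beta>0$ by $\beta^2d=2\rho(1-\epsilon)\ln2$, and put $\theta=e^\beta-1$. Then $\beta=O(q^{-1/2})$ and
$$de^\beta=q\ln2+k^{12}+O(k^2).\tag{10}$$

Let $H_i(x)$ count the clauses among the first $i$ that survive $x$. Let $Z_i=2^{-m}\sum_xe^{\beta H_i(x)}$, and let $\mu_i$ be the probability measure proportional to $e^{\beta H_i}$. Put $\delta=q^{-1/5}$.

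*Step 1: overlaps under $\mu_i$ are small.* We prove by induction, uniformly in $i\le\ell$, that
$$\mathbb E\ln Z_i\ge i\Big(\frac\theta q-\frac{\theta^2}{q^2}\Big),\qquad\mathbb E\,\mu_i^{\otimes2}(|R|\ge\delta)=o(1).\tag{11}$$
The first statement is trivial for $i=0$. Assume it for $i$, and put $\bar d=i/(qn)\le d$. By McDiarmid's inequality, except with exponentially small probability,
$$Z_i\ge\exp\big(n(\theta\bar d-3\rho/q)\big).\tag{12}$$

Put $\kappa=\bar de^\beta+k$. For fixed $x$ and $s=k/(2q)$,
$$\mathbb E\big[e^{\beta H_i(x)};H_i(x)>\kappa n\big]\le e^{-s\kappa n+\bar dn(e^{\beta+s}-1)}\le e^{n(\theta\bar d-k^2/(4q))}.$$
Comparing with (12), the assignments with $H_i>\kappa n$ have exponentially small expected $\mu_i$-measure.

Next take $x,x'$ at Hamming distance $um$, and put $\xi=(1-u)^k$. A clause survives both with probability at most $\xi/q$. With $s=\beta/(1+\xi)$,
$$\begin{aligned}\frac1n\ln\mathbb E\big[&e^{\beta(H_i(x)+H_i(x'))};\ H_i(x),H_i(x')\le\kappa n\big]\\&\le2(\beta-s)\kappa+2\bar d(e^s-1)+\bar d\xi(e^s-1)^2\\&=2\theta\bar d+\bar d\beta^2\frac\xi{1+\xi}+O(k/\sqrt q).\end{aligned}$$
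The proportion of pairs at this distance is at most $e^{m(h(u)-\ln2)}$. On the event (12), their expected $\mu_i^{\otimes2}$-measure, under the same restriction on $H_i$, is thus at most $\exp(n[\rho\phi(u)+O(k/\sqrt q)])$, where
$$\phi(u)=h(u)-\ln2+2(1-\epsilon)\frac\xi{1+\xi}\ln2 .$$
For $u\le1/4$, the second estimate in (2) gives
$$\phi(u)=(1-\epsilon)\Big(h(u)-\frac{1-\xi}{1+\xi}\ln2\Big)-\epsilon(\ln2-h(u))\le\frac2{\sqrt q}-\frac\epsilon8 .$$
For $u>1/4$ with $|1-2u|\ge\delta$, we have
$$\phi(u)\le-\delta^2/2+2(3/4)^k\le-\delta^2/4,$$
because $\log_2(4/3)>2/5$. Both bounds dominate the error $O(k/\sqrt q)$. Summing over distances proves the second statement of (11).

Let $p$ be the $\mu_i$-probability that the next clause survives. Then
$$\mathbb Ep=\frac1q,\qquad\mathbb Ep^2\le q^{-2}\,\mathbb E\,\mathbb E_{\mu_i^{\otimes2}}(1+R)^k\le\frac2{q^2}.\tag{13}$$
Since $\ln(Z_{i+1}/Z_i)=\ln(1+\theta p)\ge\theta p-\theta^2p^2/2$, the first statement of (11) follows for $i+1$.

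*Step 2: choosing $q$ assignments.* Put $j=k^{11}$ and
$$T=\max_{x^1,\dots,x^q}\ \sum_C\min\big(j,\ \#\{i:C\text{ survives }x^i\}\big).$$
Draw the $x^i$ independently from $\mu_\ell$, and let $J$ count those that the last clause survives. By symmetry, $\mathbb ET\ge\ell\,\mathbb E\min(j,J)$.

Let $p$ be the survival probability of that clause under $\mu_{\ell-1}$. Given the formula, $J$ is binomial with parameters $q$ and $e^\beta p/(1+\theta p)\le2p$. By (13), $\mathbb EJ\ge e^\beta(1-2\theta/q)$.

For a set $S$ of universal slots of the last clause, let $x_S$ be the product of their variables. Expanding the survival indicator gives
$$qp\le k^{10}+\Delta,\qquad\Delta=\sum_{|S|\ge11}|\mathbb E_{\mu_{\ell-1}}x_S| .$$
The last clause is independent of $\mu_{\ell-1}$. Hence $\mathbb E(\mathbb E_{\mu_{\ell-1}}x_S)^2$ is the mean of $R^{|S|}$ up to $o(1)$, and is at most $\delta^{|S|}+o(1)$ by (11). Therefore
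$$\mathbb E\Delta\le\sum_{u\ge11}(k\sqrt\delta)^u+o(1)\le1/q .$$

We can couple $J$ with a binomial variable $J_0$ of parameters $q$ and $2k^{10}/q$ so that $\mathbb E(J-J_0)_+\le2\mathbb E\Delta$. Also $\mathbb E(J_0-j)_+\le e^{-j}\mathbb Ee^{J_0}\le1/q$. Thus $\mathbb E(J-j)_+\le3/q$, and
$$\mathbb ET\ge qn(de^\beta-4).$$

Changing one clause changes $T$ by at most $j$. By McDiarmid's inequality, $T\ge\mathbb ET-jqn\sqrt B$ except with probability at most $e^{-Bn}$. By (10), we then have
$$T\ge qn(q\ln2+Bj).\tag{14}$$

*Step 3: one of the assignments wins.* Condition on universal literals for which (14) holds, and fix an optimal tuple. Choose sets $G_i$ of clauses surviving $x^i$ so that $\sum|G_i|=T$ and each clause lies in at most $j$ sets. If the formula is true, the existential parts of each $G_i$ form a satisfiable formula. By (1) and the first moment bound, this has probability at most
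$$\prod_{i=1}^q\big(2^ne^{-|G_i|/q}\big)^{1/j}=\exp\Big(\frac{qn\ln2-T/q}j\Big)\le e^{-Bn}.$$
∎

**Proof of Theorem 5.1:** Put $B=1+\sum\rho_i$. By monotonicity, we may assume $d=d_*\pm k^{10r+6}$.

Let $\pi$ range over assignments to the first $r-2$ blocks. By Bernstein's inequality and a union bound, whp the number of clauses surviving each $\pi$ lies between $q(d-k)n$ and $q(d+k)n$. Condition on literals from these blocks for which this holds.

Suppose $d=d_*+k^{10r+6}$. By Proposition 5.2, the two-block formula left by a given $\pi$ is true with probability at most $2e^{-Bn}$. There are at most $2^{Bn}$ choices of $\pi$. So whp all these formulas are false, and so is the whole formula.

Suppose $d=d_*-k^{10r+6}$. Apply Theorem 2.1, conditionally on the literals of the first $r-1$ blocks, to those sets of surviving clauses that have size at most $\alpha n$. It shows that whp the existential player wins whenever at most $\alpha n$ clauses survive these blocks.

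Let $E_\pi$ be the event that more than $\alpha n$ clauses survive $(\pi,x)$ for some assignment $x$ to block $r-1$. Put $\Delta=\alpha-d-k$, so that $\Delta\ge\sqrt{2\rho q}\,\ln2+k$. By Bernstein's inequality,
$$\Pr(E_\pi)\le2^m\exp\Big(-\frac{\Delta^2n}{2q\ln2}\Big)\le e^{-n/\sqrt q}.$$
This settles the case $r=2$.

For $r\ge3$, write $\pi=(\pi',z)$, where $z$ assigns the existential block $r-2$. The event $E_{(\pi',z)}$ depends only on the clauses surviving $(\pi',z)$, and each clause survives at most a fraction $1/q$ of the choices of $z$. By (1),
$$\Pr\Big(\bigcap_zE_{(\pi',z)}\Big)\le e^{-\sqrt q\,n}\le e^{-Bn}.$$
Hence whp every $\pi'$ has a reply $z$ for which $E_{(\pi',z)}$ fails, and the formula is true. ∎

## 6. Conclusion

For large $k$, blocks of linear size and $k$ literals per block, we have located the QSAT transition up to a relative error $k^{O(r)}2^{-k}$, for every fixed number $r\ge2$ of blocks. We have not shown that the transition converges to a single ratio as $n\to\infty$, and our results do not cover small $k$.

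The results quantify the contrast with XOR-formulas noted by Creignou, Daudé and Egly. For XOR-clauses with at least three existential variables, the number of universal variables has no effect on the critical ratio. For long ordinary clauses, the last universal block lowers it by a relative amount of order $\sqrt\rho\,2^{-k/2}$. Within our error terms, this shift comes entirely from maximizing the number of surviving clauses.

## References

Achlioptas, D., & Peres, Y. (2004). The threshold for random $k$-SAT is $2^k\log2-O(k)$. *Journal of the American Mathematical Society*, *17*, 947–973.

Ambainis, A., Kempe, J., & Sattath, O. (2009). A quantum Lovász local lemma. arXiv:0911.1696.

Amendola, G., Ricca, F., & Truszczynski, M. (2018). New models for generating hard random Boolean formulas and disjunctive logic programs. arXiv:1802.03828.

Bapst, V., & Coja-Oghlan, A. (2016). Harnessing the Bethe free energy. *Random Structures and Algorithms*, *49*, 694–741.

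Castellana, M., & Zdeborová, L. (2011). Adversarial satisfiability problem. *Journal of Statistical Mechanics*, P03023. arXiv:1011.1273.

Chen, H., & Interian, Y. (2005). A model for generating random quantified Boolean formulas. In *Proceedings of IJCAI 2005*, pp. 66–71.

Creignou, N., Daudé, H., & Egly, U. (2007). Phase transition for random quantified XOR-formulas. *Journal of Artificial Intelligence Research*, *29*, 1–18. arXiv:1110.2739.

Creignou, N., Daudé, H., Egly, U., & Rossignol, R. (2009). The threshold for random (1,2)-QSAT. arXiv:0907.0937.

Dembo, A., Montanari, A., & Sen, S. (2017). Extremal cuts of sparse random graphs. *Annals of Probability*, *45*, 1190–1217.

Ding, J., Sly, A., & Sun, N. (2022). Proof of the satisfiability conjecture for large $k$. *Annals of Mathematics*, *196*, 1–388.

Feige, U. (2002). Relations between average case complexity and approximation complexity. In *Proceedings of STOC 2002*, pp. 534–543.

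Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, *20*, 1893–1901.

Gamarnik, D. (2026). The satisfiability conjecture for random $k$-SAT formulas. Human-friendly exposition of the recent OpenAI resolution. arXiv:2611.10139.

Gent, I., & Walsh, T. (1999). Beyond NP: the QSAT phase transition. In *Proceedings of AAAI 1999*, pp. 648–653.

Moser, R. (2009). A constructive proof of the Lovász local lemma. In *Proceedings of STOC 2009*, pp. 343–350.

Panchenko, D. (2014). The Parisi formula for mixed $p$-spin models. *Annals of Probability*, *42*, 946–958.

Panchenko, D. (2018). On the $K$-sat model with large number of clauses. *Random Structures and Algorithms*, *52*, 536–542.

Subag, E. (2018). Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
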